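# Community-aware Spectral Sparsifiers for Directed Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Triangle counts suffice to sparsify an undirected graph with strong triadic closure. For directed graphs this fails: a triangle-dense digraph can need quadratically many arcs to preserve even its cuts. We show that communities with evenly spread edges do suffice, however an adversary directs the edges. Our inputs are unweighted, and our sparsifiers preserve the nonlinear directed Laplacian, hence every directed cut.

For every $p$, with high probability *every* orientation of $G(n,p)$ has an $\epsilon$-sparsifier with $\tilde O(n/\epsilon^3)$ arcs. Every orientation of an $(n,d,\lambda)$-graph has one with $\tilde O(n/\epsilon^3+\lambda n/\epsilon)$ arcs, and each term is necessary for some such graphs. Previously a near-linear bound was known for orientations of the complete graph.

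We also treat stochastic block models with a fixed number of equal blocks, for fixed $\epsilon\le1/3$. The expected sparsifier size of the worst orientation is near-linear exactly when $p_{ij}^2\le\hat p_i\hat p_j\,\mathrm{polylog}\,n$ for all blocks $i,j$, where $\hat p_i=\max(p_{ii},1/n)$. Outside this range we determine it up to logarithmic factors. Given the communities and their densities, the sparsifiers can be computed in randomized polynomial time.

## 1 INTRODUCTION

Sotiropoulos and Tsourakakis [16] showed that, on triangle-dense graphs, triangle counts can replace effective resistances in the sampling scheme of Spielman and Srivastava [17]. Their study concerns two features of real networks, triangles and communities, and asks how much global structure can be inferred from local structure.

For undirected sparsification such features affect only the cost of the algorithm, since every graph has a sparsifier with $O(n/\epsilon^2)$ edges [4]. For directed networks, such as follower or citation graphs, structure decides whether a sparsifier exists at all.

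The energy of the nonlinear Laplacian [20] of a digraph $G$ with arc weights $\omega$ is
$$Q_G(x)=\sum_{(u,v)\in E}\omega_{uv}(x_u-x_v)_+^2,\qquad x\in\mathbb R^V .$$
An *$\epsilon$-sparsifier* is a reweighted subgraph $H$ with $|Q_H(x)-Q_G(x)|\le\epsilon Q_G(x)$ for all $x$. On the indicator of a set $S$, the energy is the weight of the arcs leaving $S$. An *orientation* of an undirected graph replaces each edge by one or both of its arcs.

Neither measure studied in [16] settles the directed problem.

- *Triangle density.* The graph $K_{s,s,s}$ is triangle-dense. Direct its edges from part $X$ to $Y$, from $X$ to $Z$, and from $Y$ to $Z$. For $u\in X$ and $v\in Y$, the only arc leaving $\{u\}\cup(Y\setminus\{v\})\cup Z$ is $(u,v)$. All $s^2$ such arcs must be kept.
- *Effective resistance.* All edges of $K_n$ have the same resistance. In the transitive tournament, however, every arc $(i,i+1)$ must be kept.

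Yoshida [21] recently proved that every tournament has a sparsifier with $\tilde O(n/\epsilon^3)$ arcs. His argument relies on directed paths of length two that bypass an arc, that is, on triangles. In $G(n,p)$ with $p=o(n^{-1/2})$, almost no edge lies in a triangle. We show that triangles are not needed.

• We prove a deterministic sparsification theorem for the arcs between two communities, or inside one (Theorem 3.6). Its hypotheses concern only the underlying undirected graph, so it applies to all orientations at once.

• We deduce the bounds stated in the abstract for random and pseudorandom graphs. We also obtain near-linear sparsifiers for the Chung–Lu model and for overlapping affiliation models, provided each vertex has boundedly many affiliations, each of strength at most one (Theorem 4.2). To our knowledge no sparsification of arbitrary orientations was known for sparse random graphs, even for cuts.

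• We determine the answer for block models with a fixed number of equal blocks (Theorem 4.3). For two blocks with inner probability $p\ge1/n$ and cross probability $q$, and fixed $\epsilon\le1/3$, the expected size for the worst orientation lies between $\Omega(n\min\{q/p,q^2/p^2\})$ and $\tilde O(n(1+q/p))$. Assortative networks are therefore sparsifiable, and strongly disassortative ones need not be.

The proof has two parts. First, the energy of any orientation of a community dominates, up to logarithmic factors, an average of energies of *layouts*, which arrange the vertices in a few ordered chains of blocks. Second, a potential of low energy is nearly monotone along each chain. It therefore has a short description, and random sampling preserves its energy.

The work is theoretical, and we report no experiments. Table 1 collects our notation. We assume that $n$ exceeds an absolute constant, since otherwise all arcs may be kept.

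| Symbol | Description |
|---|---|
| $G=(V,E)$ | unweighted digraph on $n$ vertices, without loops or repeated arcs |
| $\ell$ | $\lceil\log_2 n\rceil$ |
| adjacent, neighbor | joined by an arc in at least one direction |
| $e(X,Y)$ | number of adjacent pairs $(u,v)\in X\times Y$ |
| $Q_F$ | energy of the arc set $F$, with unit weights |
| $\lesssim$, $\tilde O$ | hide an absolute constant, and a power of $\log n$ |

**Table 1: Notation.**

## 2 RELATED WORK

**Directed cut sparsifiers.** The complete bipartite graph with all arcs in one direction cannot be sparsified [8]. Near-linear cut sparsifiers exist when every cut has comparable weight in its two directions [6, 10]. This condition fails for every acyclic orientation. The matrix notion of approximation for Eulerian digraphs [8, 13] is different from ours and does not require preserving $Q_G$.

**Directed spectral sparsifiers.** Cen et al. [6] proposed preserving $Q_G$. The closest work to ours is Yoshida's [21]. He shows that simple Eulerian digraphs can need $\tilde\Omega(n^{3/2})$ arcs, and he proves the tournament theorem, which is the case $p=1$ of Theorem 4.2(a). Three of his ideas reappear here: comparing the digraph with an ordered one, comparing potentials across consecutive blocks, and clipping potentials to separate scales. His order comes from out-degrees and is certified by paths of length two. We replace it by a distribution over layouts.

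**Community models.** We use the stochastic block model [9], the Chung–Lu model [7], and the affiliation models of Yang and Leskovec [18, 19].

**Techniques.** Directed ball carving goes back to Seymour [15]; see also [5]. Deleting a maximal non-expanding set is a standard device for expanders [11]. Converting a guarantee for every length function into a congestion guarantee follows Räcke [14] and Andersen and Feige [2], through multiplicative weights [3]. Chaining is a standard tool in sparsification [12].

**Theoretical preliminaries.** We use Bernstein's inequality in the following form.

**Theorem 2.1.** *Let $X_1,\dots,X_k$ be independent and centered, with $|X_i|\le M$ and total variance at most $\sigma^2$. Then $\Pr[|\sum_iX_i|>2(\sigma\sqrt t+Mt)]\le2e^{-t}$ for all $t>0$.*

An $(n,d,\lambda)$-graph is a $d$-regular graph on $n$ vertices whose adjacency eigenvalues, other than the first, have absolute value at most $\lambda$. We take $\lambda\ge1$. The expander mixing lemma [1] gives $|e(X,Y)-\frac dn|X||Y||\le\lambda\sqrt{|X||Y|}$ for all $X,Y$.

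## 3 PROPOSED METHOD

**Community pairs.** We first state our structural assumption.

**Definition 3.1.** Let $p_1,p_2\in(0,1]$, $q\ge0$ and $\lambda\ge1$. Sets $V_1,V_2\subseteq V$, possibly equal, form a *$(p_1,p_2,q,\lambda)$-pair* if
$$e(X,Y)\ge p_j|X||Y|-\lambda(|X|+|Y|)\quad\text{for disjoint }X,Y\subseteq V_j,\ j=1,2,\tag{1}$$
$$e(X,Y)\le q|X||Y|+\lambda(|X|+|Y|)\quad\text{for all }X\subseteq V_1,\ Y\subseteq V_2.\tag{2}$$

**Definition 3.2.** An *$(h,B)$-layout* $\mathcal S$ of a set $U$ is a partition of $U$ into *chains*. A chain is a sequence of disjoint *blocks* $W_1,\dots,W_k$. Either every block has exactly $B$ vertices, or $k=1$ and $|W_1|\le B$.

Fix a balanced binary search tree on $\{1,\dots,k\}$. Two indices are *linked* if one is a proper ancestor of the other. The energy of the layout is
$$Q_{\mathcal S}(x)=\frac hB\sum_{\text{chains}}\ \sum_{\text{linked }i<j}\ \sum_{u\in W_i,\,v\in W_j}(x_u-x_v)_+^2 .$$

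We call the pairs $(u,v)$ in this sum *virtual arcs*, each of weight $h/B$. Consecutive indices are always linked, and each index has at most $\ell$ ancestors. So a chain with $N$ vertices has virtual arcs of total weight at most $\ell hN$.

The next lemma finds chains whose virtual arcs correspond to short paths.

**Lemma 3.3.** *Let $D$ be a digraph on a set $U$ of at most $n$ vertices, in which any two disjoint sets of $b$ vertices are joined by an arc. Put $B=12(\ell+1)b$ and $R=8\ell^2(2\ell+1)$. In polynomial time we can partition $U$ into $O(\ell)$ chains with block size $B$ so that, within a chain, every vertex has a directed path of length at most $R$ to every vertex of a later block.*

*Proof.* It suffices to find, when $|U|\ge3B$, one such chain covering at least $|U|/6$ vertices. We then repeat on the rest. The final remainder, of size less than $3B$, forms at most three one-block chains.

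*Step 1: an order.* We order a set $U'\subseteq U$ with $|U'|\ge\frac34|U|$ so that, whenever $u<v$ are adjacent, $D$ has a path from $u$ to $v$ of length at most $8\ell^2$.

Proceed recursively on a set $W$, initially $U$. Suppose that all in-balls and out-balls of radius $4\ell^2$ in $D[W]$ contain more than $|W|/2$ vertices. Then all distances in $D[W]$ are at most $8\ell^2$, and we order $W$ arbitrarily.

Otherwise some ball of that radius, say an out-ball, has at most $|W|/2$ vertices. Since $(1+\frac1{4\ell})^{4\ell^2}\ge n$, some concentric ball $X$ of smaller radius has a next layer of size at most $|X|/(4\ell)$. Delete that layer, place $X$ after the rest of $W$, and recurse on both parts. All arcs between the two parts point into $X$. An in-ball is treated in the same way but is placed first.

Charge each deleted layer to the vertices of its ball $X$. A vertex is charged at most $\ell$ times, so at most $|U|/4$ vertices are deleted. Call an adjacent pair $u<v$ in $U'$ a *jump* from $u$ to $v$.

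*Step 2: expansion.* We claim that every $W\subseteq U'$ with $|W|\ge6b(\ell+1)$ contains a vertex that reaches $b$ vertices of $W$ in at most $\ell$ jumps.

Take consecutive subsets $A_0<\dots<A_\ell$ of $W$, each of size $6b$, and put $Y_\ell=A_\ell$. Given $Y_{i+1}\subseteq A_{i+1}$ of size at least $5b$, write $N(\cdot)$ for the set of neighbors in $Y_{i+1}$. Let $X\subseteq A_i$ be inclusion-maximal subject to $|X|\le2b$ and $|N(X)|\le2|X|$.

If $|X|\ge b$, then at least $b$ vertices of $Y_{i+1}$ have no neighbor in $X$, which contradicts the hypothesis. Hence $Y_i=A_i\setminus X$ has size at least $5b$. By maximality, every nonempty $Z\subseteq Y_i$ with $|Z|\le b$ satisfies $|N(X\cup Z)|>2|X|+2|Z|$, and so $|N(Z)|>2|Z|$.

Starting from any vertex of $Y_0$, the set reached doubles with each jump until it has at least $b$ vertices. This proves the claim. The same argument works with the order reversed.

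*Step 3: blocks.* Cut $U'$ into intervals of length $2B$ and discard the incomplete one. Call a vertex *good* if, using at most $\ell$ jumps, it reaches $b$ vertices of its interval and is reached from $b$ vertices of its interval. Apply Step 2 to the set of vertices that fail each requirement. Fewer than $6b(\ell+1)$ vertices of an interval fail each one, so we can choose $B$ good vertices in every interval as its block.

Let $u$ and $v$ be good, with $u$ in an earlier interval than $v$. The $b$ vertices reached from $u$ and the $b$ vertices reaching $v$ are joined by an arc, which gives a jump. So $u$ reaches $v$ in at most $2\ell+1$ jumps, hence by a path of length at most $R$. The chain covers at least $|U'|/4\ge|U|/6$ vertices. The construction uses only breadth-first searches. ∎

Write $B(h,p)=12(\ell+1)\lceil4h/p\rceil$ and $T=\ell n^2$. The next lemma is what makes our results independent of the orientation.

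**Lemma 3.4.** *Suppose that $U$ satisfies (1) with density $p$, and let $h\ge\lambda$ be an integer. In polynomial time we can find $(h,B(h,p))$-layouts $\mathcal S^1,\dots,\mathcal S^T$ of $U$, each with at most $J=O(\ell^2)$ chains, such that*
$$\frac1T\sum_{t=1}^TQ_{\mathcal S^t}(x)\lesssim\ell^7\,Q_G(x)\qquad\text{for all }x.$$

*Proof.* If $h>n$, a single block suffices. Assume $h\le n$.

Let $\rho\ge0$ be any arc lengths with $\sum_e\rho_e=1$. For $v\in U$, let $\tau_v$ be the smallest number $2^{-j}$, with $0\le j\le2\ell$, such that at most $h$ arcs at $v$ have length greater than $\tau_v$. Unless $\tau_v=2^{-2\ell}$, more than $h$ arcs at $v$ are longer than $\tau_v/2$. Therefore
$$\sum_vh\tau_v\le4+hn2^{-2\ell}\le5.$$

Fix a value $\tau$. Let $D$ consist of the vertices with $\tau_v=\tau$ and the arcs of length at most $\tau$ between them. Put $b=\lceil4h/p\rceil$. By (1), two disjoint $b$-sets in $D$ span at least $pb^2-2\lambda b\ge2hb$ adjacent pairs of $G$. At most $hb$ of these pairs lack an arc in $D$, so Lemma 3.3 applies.

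Doing this for every $\tau$ gives a layout with $O(\ell^2)$ chains. Route each virtual arc along a simple path given by Lemma 3.3. Let $\mathrm{load}(e)$ be the total weight routed through $e$. Then $\mathrm{load}(e)\le\ell hn\le T$, and
$$\sum_e\rho_e\,\mathrm{load}(e)\le\ell R\sum_vh\tau_v\le\Lambda:=5\ell R .$$

Now run $T$ rounds, starting with score $1$ on every arc. In each round, use the normalized scores as lengths, construct a layout, and multiply the score of each arc $e$ by $1+\mathrm{load}(e)/T$. The total score grows by a factor of at most $1+\Lambda/T$ per round, so it ends below $n^2e^\Lambda$. Since $1+y\ge2^y$ on $[0,1]$, the average load of every arc is at most $2\ell+2\Lambda$.

Finally, Cauchy–Schwarz along each path gives
$$Q_{\mathcal S}(x)\le R\sum_{(u,v)\in E}\mathrm{load}(u,v)\,(x_u-x_v)_+^2.$$
Averaging over the rounds proves the lemma, because $R\Lambda=O(\ell^7)$. ∎

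**Regular arcs.** Fix a $(p_1,p_2,q,\lambda)$-pair, an accuracy $\delta\le1/8$, and an integer $h\ge\lambda$. We work in one of two modes. Mode I is best for comparable densities, and Mode II handles very different ones.

In Mode II we assume $p_1\ge p_2$ and $q\ge\sqrt{p_1p_2}$. The first assumption can be arranged by reversing all arcs and negating $x$. The second can be arranged by increasing $q$. Define, in this order,
$$h_2=h,\qquad B_2=B(h_2,p_2),\qquad d_1=2(qB_2+h),$$
$$h_1=\begin{cases}h&\text{in Mode I,}\\ \lceil Jd_1/\delta\rceil&\text{in Mode II,}\end{cases}\qquad B_1=B(h_1,p_1),\qquad d_2=2(qB_1+h).$$
In Mode II we have $h_1\ge qh/p_2$, so $h_1^2/p_1\ge h^2/p_2$. That is,
$$h_1B_1\gtrsim hB_2.\tag{3}$$

Let $\mathcal S_j$ be an $(h_j,B_j)$-layout of $V_j$ with at most $J$ chains. Tails of arcs are always located in $\mathcal S_1$, and heads in $\mathcal S_2$. An arc $(u,v)$ from $V_1$ to $V_2$ is *regular* if the following hold.

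- **(R1)** $u$ has at most $d_1$ neighbors in the block of $v$, and $v$ has at most $d_2$ neighbors in the block of $u$.
- **(R2)** $v$ has at least $d_2/\delta$ in-neighbors in the chain of $u$ that lie at least two blocks after $u$.
- **(R3)** In Mode I only: $u$ has at least $d_1/\delta$ out-neighbors in the chain of $v$ that lie at least two blocks before $v$.

**Lemma 3.5.** *The number of irregular arcs from $V_1$ to $V_2$ is $\tilde O(nhA)$, where*
$$A=\frac1\delta\Big(1+\frac q{\min(p_1,p_2)}\Big)\ \text{ in Mode I},\qquad A=\frac{q^2}{\delta^2p_1p_2}\ \text{ in Mode II}.$$

*Proof.* Let $W$ be a block of $\mathcal S_2$, and let $X\subseteq V_1$ be the vertices with more than $d_1$ neighbors in $W$. By (2),
$$e(X,W)\le\tfrac12d_1|X|+\lambda|W|\le\tfrac12e(X,W)+\lambda|W|.$$
So $e(X,W)\le2\lambda|W|$. Summing over the blocks of both layouts, at most $4\lambda n$ arcs violate (R1).

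Fix $v$ and a chain of $\mathcal S_1$. Among the arcs from this chain to $v$ that satisfy (R1) but violate (R2), consider the earliest block containing a tail. That block and the next contribute at most $2d_2$ such arcs. All later blocks together contribute fewer than $d_2/\delta$. Hence (R2) excludes $O(nJd_2/\delta)$ further arcs. Likewise (R3) excludes $O(nJd_1/\delta)$.

In Mode I, $d_1+d_2=\tilde O(h(1+q/\min(p_1,p_2)))$. In Mode II we have $q\ge p_2$, so $h_1=\tilde O(qh/(p_2\delta))$ and $d_2=\tilde O(q^2h/(p_1p_2\delta))$. ∎

---

**Algorithm 1** Community-aware Spectral Sparsifier

**Input:** $G$, a $(p_1,p_2,q,\lambda)$-pair, a set $F$ of arcs from $V_1$ to $V_2$, $\epsilon\in(0,1)$, a mode
**Output:** a weighted subgraph $H$ of $F$

1. Set $\delta=\epsilon/(C\ell^9)$, for a large absolute constant $C$.
2. For each $w=1,2,4,\dots,2^\ell$:
   - Set $h=\lceil\lambda+w\ell^5/\delta^2\rceil$.
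   - Compute layouts $\mathcal S_1^t$ of $V_1$ and $\mathcal S_2^t$ of $V_2$, for $t\le T$, by Lemma 3.4.
   - Let $\pi_w(e)$ be the fraction of indices $t$ for which $e$ is regular for $(\mathcal S_1^t,\mathcal S_2^t)$.
3. For $e\in F$, let $w(e)$ be the largest $w$ with $\pi_w(e)\ge1/2$, or $1$ if there is none.
4. Independently keep each $e\in F$ with probability $1/w(e)$, giving it weight $w(e)$.

---

Our main result is the following.

**Theorem 3.6.** *Let $V_1,V_2$ be a $(p_1,p_2,q,\lambda)$-pair in an unweighted digraph $G$, and let $F$ be any set of arcs from $V_1$ to $V_2$. Algorithm 1 runs in polynomial time. With probability at least $1-1/n$, its output satisfies*
$$|Q_H(x)-Q_F(x)|\le\epsilon\,Q_G(x)\qquad\text{for all }x\in\mathbb R^V.$$
*The expected number of arcs of $H$ is*
$$\tilde O\Big(n\Big(1+\frac q{\min(p_1,p_2)}\Big)\Big(\frac1{\epsilon^3}+\frac\lambda\epsilon\Big)\Big)\ \text{ in Mode I},$$
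$$\tilde O\Big(n\Big(1+\frac{q^2}{p_1p_2}\Big)\Big(\frac1{\epsilon^4}+\frac\lambda{\epsilon^2}\Big)\Big)\ \text{ in Mode II}.$$

The main tool is a concentration bound for a single pair of layouts.

**Lemma 3.7.** *Let $w\ge1$ and $h\ge\lambda+w\ell^5/\delta^2$, and put $Q^*=Q_G+Q_{\mathcal S_1}+Q_{\mathcal S_2}$. Attach to the regular arcs independent centered variables $\zeta_{uv}$ with $|\zeta_{uv}|\le2w$ and $\mathbb E|\zeta_{uv}|\le4$. With probability at least $1-n^{-5}$,*
$$\Big|\sum_{(u,v)\text{ regular}}\zeta_{uv}(x_u-x_v)_+^2\Big|\lesssim\delta\ell\,Q^*(x)\qquad\text{for all }x.$$

*Proof.* We may assume that some arc is regular. Then (R2) forces $h\le n$ and $\delta\ge2/n$.

Put $g(t)=\min(1,(t-1)_+)$ and $\psi(s,t)=g(s)g(-t)$. Steps 1–4 show that, with the stated probability,
$$\Big|\sum_{(u,v)\text{ regular}}\zeta_{uv}\,\psi(z_u,z_v)\Big|\lesssim\delta\,Q^*(z)\qquad\text{for all }z\in[-2,2]^V.\tag{4}$$
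Step 5 deduces the lemma.

Fix $z$ and write $K=Q^*(z)$. Call a regular arc *long* if $z_u>1$ and $z_v<-1$. Only long arcs contribute to (4), so we assume that one exists.

*Step 1: a monotone profile.* Consider a chain $W_1,\dots,W_k$ of $\mathcal S_j$, and let $\mu_i$ be a median of $z$ on $W_i$. Define $c_i$ from the root of the search tree downward. It is $\mu_i$ clipped to the interval between the $c$-values of the nearest left ancestor and the nearest right ancestor of $i$. A missing left or right ancestor has value $-2$ or $2$, respectively. Put $c_0=-2$ and $c_{k+1}=2$.

The sequence $c$ is nondecreasing. By induction down the tree,
$$c_i-\mu_i\le\max_{\text{ancestors }a<i}(\mu_a-\mu_i)_+,\qquad \mu_i-c_i\le\max_{\text{ancestors }a>i}(\mu_i-\mu_a)_+ ,$$
where an empty maximum is zero. For linked $i<i'$, at least a quarter of the pairs in $W_i\times W_{i'}$ drop by at least $\mu_i-\mu_{i'}$. Summing over all chains gives
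$$h_jB_j\sum(c_i-\mu_i)^2\le4Q_{\mathcal S_j}(z).$$

For $v\in W_i$, let $r_v$ be $z_v$ minus the nearest point of $[c_{i-1},c_{i+1}]$. At least half of $W_{i+1}$ has value at most $\mu_{i+1}$, so
$$(z_v-\mu_{i+1})_+^2\le\frac2{B_j}\sum_{v'\in W_{i+1}}(z_v-z_{v'})_+^2 .$$
The symmetric bound holds for $(\mu_{i-1}-z_v)_+^2$. Together these estimates give
$$h_j\sum_{v\in V_j}r_v^2\lesssim K.\tag{5}$$

Let $\Delta_j=\{v\in V_j:|r_v|>1/8\}$, so that $|\Delta_j|\lesssim K/h_j$. Put $\gamma_i=c_{i+1}-c_{i-1}$. Along each chain, $\sum_i\gamma_i\le8$.

Let $v\in V_2$, and let $\mathcal C$ be a chain of $\mathcal S_1$. Call $(v,\mathcal C)$ *active* if $z_v<-1$ and $v$ has at least $d_2/\delta$ in-neighbors in $\mathcal C$ that lie in $\Delta_1$ or have $z\ge0$. We need three facts.

**(A)** *If $(u,v)$ is long and $u\notin\Delta_1$, then $v$ is active with the chain of $u$.*

Indeed, if $u\in W_i$ then $c_{i+1}>7/8$. Every vertex outside $\Delta_1$ in a block $W_{i'}$ with $i'\ge i+2$ then has value greater than $3/4$. Now apply (R2).

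**(B)** *If $|\Delta_1|\le B_1$, there are $O(\delta K/d_2)$ active pairs.*

At most $2\delta K/d_2$ active pairs have $d_2/(2\delta)$ in-neighbors with $z\ge0$, because each such arc has energy at least $1$. Let $Y\subseteq V_2$ be the vertices with at least $d_2/(2\delta)$ neighbors in $\Delta_1$. The remaining active pairs number at most $2\delta\,e(\Delta_1,Y)/d_2$. By (2),
$$e(\Delta_1,Y)\le\tfrac12d_2|Y|+\lambda|\Delta_1|\le\delta\,e(\Delta_1,Y)+\lambda|\Delta_1| .$$
Hence $e(\Delta_1,Y)\le2\lambda|\Delta_1|\lesssim K$.

**(C)** *$K\gtrsim h$.*

If $\Delta_1\ne\emptyset$, this follows from (5). Otherwise (A) gives at least $d_2/\delta\ge h$ arcs of energy at least $1$.

In Mode I, (R3) gives the mirror images of (A) and (B), with tails and heads exchanged.

*Step 2: flattening the blocks.* We define vectors $\alpha$ on $V_1$ and $\beta$ on $V_2$. In each case $i$ denotes the block index of the vertex.

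- Set $\alpha_u=z_u$ if $|\Delta_1|>B_1$ or $u\in\Delta_1$. Otherwise set $\alpha_u=c_{i-1}+r_u$.
- In Mode I, set $\beta_v=z_v$ if $|\Delta_2|>B_2$ or $v\in\Delta_2$. Otherwise set $\beta_v=c_{i+1}+r_v$.
- In Mode II, set $\beta_v=z_v$ if $|\Delta_1|>B_1$, or $v\in\Delta_2$, or $v$ belongs to an active pair. Otherwise set $\beta_v=c_{i+1}+r_v$.

All these values lie in $[-2,2]$. Moreover $0\le z_u-\alpha_u\le\gamma_i$ and $0\le\beta_v-z_v\le\gamma_i$. Thus $\psi(z_u,z_v)-\psi(\alpha_u,\beta_v)$ vanishes unless the arc is long. It always lies between $0$ and $(z_u-\alpha_u)+(\beta_v-z_v)$.

By (R1), Theorem 2.1 and $d_j\ge w\ell^5$, the following holds with probability at least $1-n^{-6}$, and it does not depend on $z$:

- the sum of $|\zeta|$ over the regular arcs from any one block into any one head is $O(d_2)$;
- the sum of $|\zeta|$ over the regular arcs from any one tail into any one block is $O(d_1)$.

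Suppose that a long arc has $\alpha_u\ne z_u$. Then $|\Delta_1|\le B_1$ and $u\notin\Delta_1$, so $v$ is active with the chain of $u$. Each active pair contributes $O(d_2\sum_i\gamma_i)=O(d_2)$ to $\sum|\zeta_{uv}|(z_u-\alpha_u)$. By (B), this sum over long arcs is $O(\delta K)$.

In Mode I, the sum $\sum|\zeta_{uv}|(\beta_v-z_v)$ over long arcs is bounded symmetrically. In Mode II, a long arc with $\beta_v\ne z_v$ has $u\in\Delta_1$, by (A). The sum is then $O(|\Delta_1|Jd_1)$, which is $O(\delta K)$ by the choice of $h_1$.

It therefore suffices to bound $\sum_e\zeta_ef_e$, where $f_{uv}=\psi(\alpha_u,\beta_v)$.

*Step 3: short descriptions.* Let $\eta\in[\delta/2,1/8]$. We claim that, outside a set of $O(JK/(h\eta^2))$ vertices, $\alpha_u$ is within $\eta/2$ of $c_{i-1}$ and $\beta_v$ is within $\eta/2$ of $c_{i+1}$.

By (5), only $O(K/(h\eta^2))$ vertices have $|r|>\eta/4$, and these include $\Delta_1$ and $\Delta_2$. Any further exception arises in one of two ways.

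- We are in Mode II with $|\Delta_1|\le B_1$, and the vertex belongs to an active pair. By (B) there are $O(K/h)$ such vertices.
- We set $\alpha=z$ on all of $V_1$, or $\beta=z$ on all of $V_2$, because a set $\Delta_j$ was large, and the vertex lies in a block with $\gamma_i>\eta/4$. There are at most $32J/\eta$ such blocks in a layout. Their size is $O(K/h)$. For $\alpha$ this holds because $B_1<|\Delta_1|$, and for $\beta$ in Mode I because $B_2<|\Delta_2|$. For $\beta$ in Mode II, (3) gives $hB_2\lesssim h_1|\Delta_1|\lesssim K$.

This proves the claim.

Round the profiles and the exceptional values down to multiples of $\eta/2$. We obtain vectors $\alpha^\eta,\beta^\eta$ within $\eta$ of $\alpha,\beta$ in every coordinate. A rounded monotone profile is specified by $O(1/\eta)$ breakpoints per chain. Let $K'$ be the power of two in $[K,2K)$. By (C), as $z$ varies with $K'$ fixed, the pair $(\alpha^\eta,\beta^\eta)$ ranges over a deterministic family whose size has logarithm
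$$O\big(J\ell K'/(h\eta^2)\big).\tag{6}$$

*Step 4: chaining.* Use the scales $\eta=1/8,1/16,\dots,\eta_*$, where $\delta/2<\eta_*\le\delta$. Put $f^\eta_{uv}=\psi(\alpha^\eta_u,\beta^\eta_v)$.

Let $\mathcal A$ be the set of regular arcs with $\alpha^{1/8}_u>1/2$ and $\beta^{1/8}_v<-1/2$. The vector $f$ and all the vectors $f^\eta$ vanish outside $\mathcal A$. Every arc of $\mathcal A$ has $z_u-z_v>3/4$, so $|\mathcal A|\le2K'$.

The vector $f^{\eta_*}$ is the sum of $f^{1/8}$ and the differences $f^{\eta}-f^{2\eta}$ for $\eta\le1/16$. The summand at scale $\eta$ has at most $2K'$ nonzero entries, each $O(\eta)$. It ranges over a family of the size given in (6).

Apply Theorem 2.1, using $\mathbb E\zeta_e^2\le8w$, with $t$ equal to a large constant times the quantity in (6). By (C), $t$ is at least a large constant times $\ell$. There are only $O(\ell^2)$ choices of $K'$ and $\eta$. So with probability at least $1-n^{-6}$, every such summand $\varphi$ satisfies
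$$\Big|\sum_e\zeta_e\varphi_e\Big|\lesssim K\Big(\sqrt{\frac{wJ\ell}h}+\frac{wJ\ell}{h\eta}\Big)\lesssim\frac{\delta K}\ell .$$
Summing over the $O(\ell)$ scales bounds $|\sum_e\zeta_ef^{\eta_*}_e|$ by $O(\delta K)$.

The same union bound, applied to $|\zeta_e|-\mathbb E|\zeta_e|$ and the indicator of $\mathcal A$, gives $\sum_{e\in\mathcal A}|\zeta_e|\lesssim K$. Since $|f-f^{\eta_*}|\le2\delta$ in every coordinate, the remainder also contributes $O(\delta K)$. This proves (4).

*Step 5: arbitrary potentials.* For $a\in\mathbb R$ and $\sigma>0$, let $z^{a,\sigma}$ be the vector $(x-a)/\sigma$ clipped to $[-2,2]$. Translation and scaling show that
$$\int_0^\infty\!\!\int_{\mathbb R}\psi(z_u^{a,\sigma},z_v^{a,\sigma})\,da\,d\sigma=\kappa\,(x_u-x_v)_+^2\tag{7}$$
for an absolute constant $\kappa$. When $x_u=1$ and $x_v=0$, the integrand is at most $1$, vanishes outside $\sigma<a<1-\sigma$, and equals $1$ on $2\sigma\le a\le1-2\sigma$. Hence $1/8\le\kappa\le1/4$.

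The left side of (4) vanishes at $z^{a,\sigma}$ unless $Q^*(z^{a,\sigma})\ge4$. The real and virtual arcs have total weight at most $n^4$. So those with $x_u-x_v\le\sigma/n^2$ contribute at most $1$ to $Q^*(z^{a,\sigma})$. We may omit them from the right side of (4) at the cost of a factor $4/3$.

Consider an arc with $y=x_u-x_v>0$. We have $0\le z^{a,\sigma}_u-z^{a,\sigma}_v\le\min(4,y/\sigma)$ and $\int(z^{a,\sigma}_u-z^{a,\sigma}_v)\,da=4y$. Therefore
$$\int_0^{n^2y}\!\!\int_{\mathbb R}(z_u^{a,\sigma}-z_v^{a,\sigma})^2\,da\,d\sigma\le\int_0^{n^2y}4y\min(4,y/\sigma)\,d\sigma\lesssim\ell y^2 .$$
Integrating (4) over $a$ and $\sigma$ and using (7) proves the lemma. ∎

*Proof of Theorem 3.6.* Let $\xi_e$ indicate that $e$ is kept. Arcs with $w(e)=1$ cause no error.

Fix $w>1$. Put $\zeta_e=(w\xi_e-1)/\pi_w(e)$ if $e\in F$ and $w(e)=w$, and put $\zeta_e=0$ otherwise. These variables satisfy the hypotheses of Lemma 3.7. By the definition of $\pi_w$, the error caused by this class of arcs equals
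$$\frac1T\sum_{t=1}^T\ \sum_{(u,v)\text{ regular for }(\mathcal S_1^t,\mathcal S_2^t)}\zeta_{uv}(x_u-x_v)_+^2 .$$
With probability at least $1-1/n$, Lemma 3.7 holds for all $t$ and $w$. Lemma 3.4 then bounds this error by $O(\delta\ell^8)Q_G(x)$. Summing over the $\ell$ classes gives at most $\epsilon Q_G(x)$.

For the size bound, let $Z_w=\{e\in F:\pi_w(e)<1/2\}$. Lemma 3.5 and averaging give
$$|Z_w|=\tilde O\big(nA(\lambda+w/\delta^2)\big).$$
For $w=2^\ell$ we have $h>n$, so no arc is regular. Hence every $e\in F$ lies in $Z_{2w(e)}$. The expected size of $H$ is therefore at most
$$\sum_w\frac{|Z_{2w}|}w=\tilde O\big(nA(\lambda+\delta^{-2})\big).$$
This is the stated bound. The term $1$ in the Mode II bound accounts for increasing $q$ to $\sqrt{p_1p_2}$. ∎

As an example, take the complete graph, with $V_1=V_2=V$ and $p_1=p_2=q=\lambda=1$. Mode I gives $\tilde O(n/\epsilon^3)$ arcs for every tournament, which is the bound of [21].

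## 4 NETWORK MODELS

### 4.1 Which networks are sparsifiable?

By Markov's inequality, Theorem 3.6 implies that a subgraph exists with both the error guarantee and at most twice the expected size.

We combine such subgraphs as follows. Suppose the arcs are partitioned into sets $F_i$, each running across a pair in a subgraph $G_i$. Suppose also that every arc lies in at most $s$ of the $G_i$. Applying Theorem 3.6 to each $G_i$ with accuracy $\epsilon/s$ gives an $\epsilon$-sparsifier of $G$.

**Lemma 4.1.** *Suppose that edges appear independently, with probability at least $p_j$ inside $V_j$ and at most $q$ between $V_1$ and $V_2$. Put $\hat p_j=\max(p_j,1/n)$. With probability at least $1-n^{-5}$, the sets $V_1,V_2$ form a $(\hat p_1/2,\hat p_2/2,2q,O(\log n))$-pair.*

*Proof.* The count $e(X,Y)$ is a sum of independent variables in $[0,2]$. Let $\mu$ be its mean. By Theorem 2.1, it lies within $\mu/2+O(t)$ of $\mu$ except with probability $2e^{-t}$. Take $t=10(|X|+|Y|)\ln n$ and apply a union bound over nonempty $X,Y$. If $p_j<1/n$, then (1) holds trivially with density $1/(2n)$. ∎

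An *affiliation graph* is a union of independent random graphs $G_C$, one for each community $C$. Each vertex has a strength $\theta^C_u\in[0,1]$ in each community. In $G_C$ the edges $uv$ appear independently, with probabilities between $\frac12\theta_u^C\theta_v^C$ and $\theta_u^C\theta_v^C$.

This definition includes the model of [18], and that of [19] with strengths at most one. With a single community, it includes the Chung–Lu model whenever the square of the largest weight is at most the total weight.

**Theorem 4.2.** *The following hold for all orientations and all $\epsilon\in(0,1)$ simultaneously.*

*(a) For any $p=p(n)$, with high probability every orientation of $G(n,p)$ has an $\epsilon$-sparsifier with $\tilde O(n/\epsilon^3)$ arcs.*

*(b) Every orientation of an $(n,d,\lambda)$-graph has an $\epsilon$-sparsifier with $\tilde O(n/\epsilon^3+\lambda n/\epsilon)$ arcs.*

*(c) Suppose each vertex of an affiliation graph has positive strength in at most $s$ communities. With high probability, every orientation has an $\epsilon$-sparsifier with $\tilde O(s^5n/\epsilon^4)$ arcs.*

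*Proof.* For (a) and (b), use Mode I with $V_1=V_2=V$. The hypotheses follow from Lemma 4.1 and the expander mixing lemma, respectively.

For (c), we may assume $s\le n$. In each community, let group $j$ contain the vertices with strength in $(2^{-j-1},2^{-j}]$, for $0\le j<\ell$. Edges of $G_C$ at ungrouped vertices have probability at most $1/n$. With high probability there are $O(sn)$ of them over all communities, and we keep them.

For groups $j$ and $k$, Lemma 4.1 applies with $p_1=4^{-j}/8$, $p_2=4^{-k}/8$ and $q=2^{-j-k}$. Thus $q^2/(p_1p_2)=O(1)$. Apply Mode II to the subgraph of $G_C$ induced by the two groups. Each arc lies in $O(s\ell)$ of these subgraphs, and their vertex counts sum to $O(sn\ell)$. ∎

### 4.2 Block models and optimality

Consider a block model with $r$ blocks of size $n/r$ and edge probabilities $p_{ij}$, which may depend on $n$. Put $\hat p_i=\max(p_{ii},1/n)$ and
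$$\Gamma=\max_{i\ne j}\ \min\Big\{\frac{p_{ij}}{\min(\hat p_i,\hat p_j)},\ \frac{p_{ij}^2}{\hat p_i\hat p_j}\Big\}.$$

Our lower bounds use one observation. Let $\epsilon\le1/3$. Suppose one directed cut has $t$ arcs, and a second consists of those arcs together with a set $O$ of arcs that $H$ omits. The two cuts have equal weight in $H$, so $(1-\epsilon)(t+|O|)\le(1+\epsilon)t$. Hence
$$|O|\le3\epsilon t.\tag{8}$$

**Theorem 4.3.** *Fix $r\ge2$. With probability $1-O(n^{-5})$, every orientation of the block model has an $\epsilon$-sparsifier with $\tilde O((1+\Gamma)n/\epsilon^4)$ arcs. Conversely, there is a fixed vertex order such that, when edges are directed along it, the smallest $\frac13$-sparsifier has expected size $\Omega(\Gamma n)$. The hidden constants depend on $r$.*

*Proof.* For the upper bound, apply Lemma 4.1 and the better of the two modes to each ordered pair of blocks, including equal ones.

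For the lower bound, suppose blocks $1$ and $2$ attain $\Gamma>0$, with $\hat p_1\ge\hat p_2$, and put $q=p_{12}$. Set
$$s_2=\min\{n/r,\ \lceil1/(2\hat p_2)\rceil\},\qquad s_1=\min\{s_2,\ \lceil qs_2/(4\hat p_1)\rceil\}.$$
Choose $k=\lfloor n/(rs_2)\rfloor$ disjoint sets $X_i$ of size $s_1$ in block $1$, and $k$ disjoint sets $Y_i$ of size $s_2$ in block $2$. Order the unused vertices first, followed by $X_1,Y_1,X_2,Y_2,\dots$

For $u\in X_i$, let $t_u$ be its number of neighbors in $X_i$. Let $N_u$ be the set of its neighbors in $Y_i$ that have no neighbor in $Y_i$. At most $t_u$ arcs leave the set consisting of $u$, $Y_i$ and all vertices after $Y_i$. Removing a subset of $N_u$ from this set adds exactly the arcs from $u$ to that subset. By (8), $H$ keeps at least $|N_u|-t_u$ arcs out of $u$.

We have $\mathbb E|N_u|\ge qs_2/2$ and $\mathbb Et_u\le\hat p_1(s_1-1)\le qs_2/4$. The expected size of $H$ is therefore at least $ks_1qs_2/4=\Omega(nqs_1)$. Since $s_2=\Theta(1/\hat p_2)$, this is $\Omega(\Gamma n)$. ∎

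The second ratio in the definition of $\Gamma$ is at most the square of the first. So $\Gamma$ is polylogarithmic exactly when all the ratios $p_{ij}^2/(\hat p_i\hat p_j)$ are. This is the criterion stated in the abstract.

Finally, both terms in Theorem 4.2(b) are needed.

**Proposition 4.4.** *Let $\epsilon\le1/15$.*

*(a) Suppose $\lambda$ divides $n$ and $n\ge2\lambda/\epsilon$. Then some orientation of an $(n,n-\lambda,\lambda)$-graph requires $\Omega(\lambda n/\epsilon)$ arcs.*

*(b) If $n\ge\epsilon^{-3}$, the transitive tournament requires $\Omega(n/\epsilon^3)$ arcs.*

*Proof.* (a) Take the complete multipartite graph with parts of size $\lambda$, and direct its edges along an order of the parts. Let $u$ lie in part $i$. The set consisting of $u$ and all parts from $i+j$ onward has $(j-1)\lambda$ outgoing arcs. Removing vertices of part $i+j$ from this set adds exactly their arcs from $u$. By (8), $H$ keeps at least $\lambda/2$ arcs from $u$ to part $i+j$ whenever $j-1\le1/(6\epsilon)$. Sum over $j$ and over $u$ in the first half of the parts.

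(b) Put $t=\lfloor(15\epsilon)^{-3}\rfloor$ and $\gamma=t^{-1/3}$, and fix $u\le n-t$. Give value $-1$ to the vertices before $u$, value $k/t$ to $u+k$ for $1\le k\le t$, and value $2$ to all later vertices. Let $O$ be the set of vertices among $u+1,\dots,u+t$ whose arc from $u$ is omitted by $H$.

Form four potentials by taking $x_u\in\{-1,2\}$, and by either lowering the values on $O$ by $\gamma$ or leaving them unchanged. Lowering creates at most $\gamma t^2$ drops among the $t$ vertices, each of size at most $\gamma$. Their energy is at most $\gamma^3t^2=t$. The four energies in $G$ therefore sum to at most $15t$.

The alternating sum of the four energies involves only arcs from $u$ to $O$. It is zero in $H$ and at least $2\gamma|O|$ in $G$. Hence $2\gamma|O|\le15\epsilon t$, which gives $|O|\le t/2$. So each of the $n-t\ge n/2$ choices of $u$ keeps at least $t/2$ arcs. ∎

## 5 OPEN PROBLEMS

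Our algorithm runs in polynomial time, but it is not local and its logarithmic factors are large. Is there a rule based on short-path counts, in the spirit of [16], that achieves the same sizes in near-linear time?

We do not know whether the factor $\epsilon^{-4}$ in Mode II is necessary. It would also be interesting to measure how well real directed networks decompose into community pairs.
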